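# The cost of unknown variances for estimating the proportion of false nulls among weakly dependent Normal means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the proportion of false nulls among $m$ Normal means, each with its own unknown variance estimated on $\nu$ degrees of freedom. The variables need only be pairwise Normal, with average absolute correlation at most $1/N$, and a gap separates the standardized null and alternative means. Suppose that $\nu/\ln N\to\lambda$ and that the range of the variances widens without bound, however slowly. For a point, a one-sided and a bounded null, we bound the minimax absolute error from above and below. Up to a factor $N^{o(1)}$ in sample size, both bounds are those for $N^{\kappa(\lambda)}$ independent observations with known variances. The function $\kappa$ is explicit and increases from $\kappa(0)=2/\pi$ to $\kappa(\infty)=1$. For the point and one-sided nulls with a fixed gap, we also treat variances known up to any fixed factor larger than one. The error then keeps its known-variance exponent if and only if $\nu/\ln N\to\infty$. The proofs rest on an exact convolution identity for the noncentral $t$ distribution.

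## 1 Introduction

Suppose that many Normal means are tested at once, each from a few replicates, as in a gene expression experiment. Adaptive multiple testing procedures require an estimate of the proportion of false nulls. When the variances are known, Jin (2008) obtains one from the empirical characteristic function. Chen (2014) proves that estimators of this kind are consistent for a point, a one-sided and a bounded null, assuming weak dependence, pairwise Normality and known variances. That paper also reports simulations in which the estimators are fairly robust when applied to Student's $t$ statistics with $49$ degrees of freedom. This raises the question of how far the assumption of known variances can be removed, by these estimators or by any others.

The closest minimax results concern other models. Cai and Jin (2010) treat smooth alternatives and a common null variance. Carpentier and Verzelen (2019) determine, up to constants, the separation needed to test the number of nonzero means under independence, with one common variance that may be unknown. Jeng (2023) allows general dependence but takes the null distribution as known. For $t$ statistics, Ruppert et al. (2007) and Qu et al. (2012) estimate the law of the noncentrality parameters by penalized fitting. Smyth (2004) and Ignatiadis and Roquain (2026) improve the individual tests by pooling variance information. These works do not determine how much accuracy in the proportion must be lost when every hypothesis has its own variance.

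### 1.1 Summary of main contributions

Let the average absolute correlation be at most $1/N$. An index of weak dependence $\delta\le 1$ corresponds to $N\asymp m^\delta$. Throughout, the loss is absolute error, and the gap between null and alternative is measured in standard errors.

First, we prove a lower bound for all estimators and construct an estimator that attains it when the range of the variances grows without bound. The effective sample size drops from $N$ to $N^{\kappa(\lambda)+o(1)}$, where $\lambda=\lim\nu/\ln N$ and
$$
\kappa(\lambda)=\lambda(\sec\alpha-1),\qquad \alpha\tan\alpha+\ln\cos\alpha=1/\lambda .
$$
The same curve governs all three nulls. Its value at $\lambda=0$ is $2/\pi$, so on this scale $o(\ln N)$ replicates tell no more about the variances than two do.

Second, the loss persists under very good prior information. Consider the point or one-sided null with a fixed gap. Even if every variance is known to within one percent, a power of $N$ is lost unless $\nu/\ln N\to\infty$.

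Third, for the point null at the critical gap $x/\sqrt{\ln N}$, again with a growing range of variances, the minimax error converges to $1/\{1+\cosh(x\sqrt{\kappa(\lambda)})\}$.

Several tools are borrowed. The duality between estimation and approximation follows Donoho and Liu (1991), Wu and Yang (2019) and Polyanskiy and Wu (2019). We use the variance-stabilizing transformation of the noncentral $t$ distribution (see Laubscher, 1960). Our lower bound uses the conjugate prior behind the moderated $t$ statistic of Smyth (2004).

### 1.2 Notations and conventions

We write $\phi$ and $\Phi$ for the standard Normal density and distribution function, $\iota=\sqrt{-1}$, and $\hat f(\tau)=\int f(y)e^{-\iota\tau y}dy$. For a function, $\|f\|$ is the supremum norm on $\mathbb R$ and $\|f\|_1$ is the $L^1$ norm. For a measure, $\|\gamma\|$ is the total variation norm. For a matrix, $\|\mathbf R\|_1=\sum_{i,j}|\rho_{ij}|$.

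The class $B_t$ consists of the entire functions of exponential type at most $t$ that are real and bounded on $\mathbb R$. Equivalently, these are the bounded real functions with spectrum in $[-t,t]$. Limits are taken as $m\to\infty$. Positive constants $c,C$ may change between lines and do not depend on $m$.

### 1.3 Organization of article

Section 2 describes the model and the quantities in our bounds. Section 3 states the convolution identity, the bounds and their consequences. Section 4 is a discussion, and the appendix contains the proofs.

## 2 Multiple testing Normal means with unknown variances

### 2.1 Weak dependence, proportion of false nulls and minimax risk

We observe $n=\nu+1\ge2$ independent copies of a vector $(X_1,\dots,X_m)$. Here $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$, and each pair of coordinates is bivariate Normal, possibly degenerate. The correlation matrix $\mathbf R=(\rho_{ij})$ and the variances satisfy
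$$
m^{-2}\|\mathbf R\|_1\le N^{-1},\qquad H^{-1}\le\sigma_i^2\le H, \tag{2.1}
$$
for given $N\in[1,m]$ and $H\in[1,\infty]$. The value $H=1$ means known variances, and $H=\infty$ means arbitrary positive variances.

Let $\theta_i=\sqrt n\,\mu_i/\sigma_i$. We assume that every $\theta_i$ lies in a Borel set $\Theta$, and we estimate
$$
\pi_{1,m}=m^{-1}\sum_{i=1}^m h(\theta_i)
$$
for a Borel function $h:\Theta\to[0,1]$. We impose one condition:

**(C)** For a fixed $M>0$, the set $\Theta$ contains $(-\infty,-M]$ and $[M,\infty)$, and $h$ is constant on each of these rays.

The proportion of false nulls corresponds to $\Theta=\Theta_0\cup\{\theta:\operatorname{dist}(\theta,\Theta_0)\ge u\}$ and $h=1_{\Theta\setminus\Theta_0}$, where $u>0$ is the gap. The null set $\Theta_0$ is $\{0\}$ for the point null, $(-\infty,0)$ for the one-sided null, and a fixed interval $(\theta_-,\theta_+)$ for the bounded null. Condition (C) holds whenever $u$ stays bounded. The first two nulls are the same for $\mu_i$ as for $\theta_i$, while the third concerns the standardized mean.

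The minimax risk is
$$
r_m(H)=\inf_{\hat\pi}\ \sup\ \mathbb E|\hat\pi-\pi_{1,m}|.
$$
The infimum is over all functions of the $n\times m$ data array, and the supremum is over all laws described above. Each of $\nu,N,H,\Theta,h$ may vary with $m$, and we always assume $N\to\infty$.

### 2.2 The approximation error and the exponent $\kappa$

Our bounds are expressed through the nonincreasing function
$$
A(t)=\inf_{f\in B_t}\ \sup_{\theta\in\Theta}|f(\theta)-h(\theta)|.
$$
Let $\mathcal L(x)$ be the least uniform error in approximating $\operatorname{sgn}\theta$ on $|\theta|\ge x$ by entire functions of exponential type one. Eremenko and Yuditskii (2007, Theorem 2) prove that $\mathcal L(x)\sim\sqrt{2/(\pi x)}\,e^{-x}$ as $x\to\infty$. Being nonincreasing, $\mathcal L$ is therefore positive everywhere.

**Lemma 2.1.** *For the point null, $A(t)=1/(1+\cosh ut)$. For the one-sided null, $A(t)=\mathcal L(ut/2)/2$. For the bounded null, with $u'=u+(\theta_+-\theta_-)/2$,*
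$$
1/(1+\cosh u't)\le A(t)\le\mathcal L(ut/2).
$$

Next, let
$$
\ell(\alpha)=\alpha\tan\alpha+\ln\cos\alpha=\int_0^\alpha x\sec^2x\,dx .
$$
This is an increasing bijection from $[0,\pi/2)$ to $[0,\infty)$. For $0<\lambda<\infty$ and $\alpha=\ell^{-1}(1/\lambda)$, define
$$
\kappa(\lambda)=\lambda(\sec\alpha-1)=\frac{\int_0^\alpha\sin x\,\sec^2x\,dx}{\int_0^\alpha x\sec^2x\,dx}.
$$
The ratio is a weighted average of the decreasing function $x^{-1}\sin x$, and its weight concentrates at $\pi/2$ as $\alpha\uparrow\pi/2$. So $\kappa$ extends to a continuous, strictly increasing function on $[0,\infty]$, with $\kappa(0)=2/\pi$ and $\kappa(\infty)=1$. We set
$$
t_m(\lambda)=\sqrt{\kappa(\lambda)\ln N},\qquad \epsilon_m=\exp\{-(\ln N)^{3/5}\}.
$$
By Lemma 2.1, $\epsilon_m=o\{A(C\sqrt{\ln N})\}$ for each of the three nulls and every $C$.

## 3 Minimax proportion estimation under weak dependence

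### 3.1 An integral equation for the noncentral $t$ distribution

A $t$ statistic with noncentrality $\theta$ has the law of $T=\sqrt\nu(\theta+Z)/\chi$. Here $Z$ is standard Normal and $\chi^2$ is an independent chi-squared variable with $\nu$ degrees of freedom. Put $Y=\operatorname{arsinh}(T/\sqrt{2\nu})$, and define
$$
q(y,\theta)=\mathbb E\big[\sqrt2\chi\cosh y\ \phi(\sqrt2\chi\sinh y-\theta)\big],\qquad
j(y,\theta)=\mathbb E\,\phi(\sqrt2\chi\sinh y-\theta).
$$
Then $q(\cdot,\theta)$ is the density of $Y$, and $j(y,\cdot)$ is a probability density in $\theta$. Let
$$
Kg(\theta)=\int q(y,\theta)g(y)\,dy,\qquad J\psi(y)=\int j(y,\theta)\psi(\theta)\,d\theta .
$$
As in Jin (2008) and Chen (2014), an estimator $m^{-1}\sum_i g(Y_i)$ requires an approximate solution of $Kg=h$. The operator $K$ is not a convolution, but $JK$ is.

**Theorem 3.1.** *For an integer $\nu\ge1$, let $k$ be the probability density proportional to $\cosh^{-\nu}y$. Then, for all real $y,y'$,*
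$$
\int j(y,\theta)q(y',\theta)\,d\theta=k(y-y').
$$
*In particular, $JKg=k*g$ for every bounded $g$.*

Equivalently, if $\chi'$ is an independent copy of $\chi$, then $(\chi'\sinh y+Z)/\chi$ has the law of $\sinh\{y+\ln(\chi'/\chi)\}$. This has the same form as the identity of Bougerol (1983) for Brownian motion; see also Alili et al. (1997). We give a direct proof.

### 3.2 The lower bound and its attainment

Let $D(H)=2/(\ln H-1+H^{-1})$, with $D(1)=\infty$ and $D(\infty)=0$.

**Theorem 3.2.** *Assume (C), $\nu/\ln N\to\lambda\in[0,\infty]$ and $H\to H_*\in[1,\infty]$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$,*
$$
r_m(H)\ \ge\ A\big\{(1+\varepsilon)\,t_m(\lambda+D(H_*))\big\}-N^{-c}.
$$
*The bound already holds for jointly Normal data with one known correlation matrix, which is the identity when $N=m$.*

**Theorem 3.3.** *Assume (C) and $\nu/\ln N\to\lambda\in[0,\infty]$. For every $\varepsilon\in(0,1)$, all large $m$ and every $H$,*
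$$
r_m(H)\ \le\ A\big\{(1-\varepsilon)\,t_m(\lambda)\big\}+\epsilon_m .
$$
*For $H=1$, this holds with $t_m(\infty)=\sqrt{\ln N}$ in place of $t_m(\lambda)$.*

For known variances, both bounds involve $\sqrt{\ln N}$. When $H\to\infty$, however slowly, both involve $\sqrt{\ln N^{\kappa(\lambda)}}$. This is the sense in which $N$ is replaced by $N^{\kappa(\lambda)}$, for every $h$ satisfying (C).

The proofs also explain the formula. Using the frequency $\tau=\nu\tan\alpha$ of $Y$ inflates the noise by about $e^{\nu\ell(\alpha)/2}$, which must stay below $\sqrt N$. In return, it reaches frequencies up to $\sqrt{\nu(\sec\alpha-1)}$ in $\theta$. For fixed $\nu$ these two quantities are roughly $e^{\pi\tau/4}$ and $\sqrt\tau$, which gives $2/\pi$.

### 3.3 The cases of a point null and a one-sided null

**Corollary 3.1.** *Suppose that $H\to\infty$ and $\nu/\ln N\to\lambda\in[0,\infty]$.*

1. *For fixed $u$, the ratio $-\ln r_m(H)/\sqrt{\kappa(\lambda)\ln N}$ tends to $u$ for the point null and to $u/2$ for the one-sided null.*
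2. *For the point null, if $u\sqrt{\ln N}\to x\in(0,\infty)$, then $r_m(H)\to1/\{1+\cosh(x\sqrt{\kappa(\lambda)})\}$.*

*For $H\equiv1$, both statements hold with $1$ in place of $\kappa(\lambda)$.*

**Corollary 3.2.** *Consider the point or one-sided null, with any sequence $\nu\ge1$.*

1. *For bounded $u$ and any sequence $H$, we have $r_m(H)\to0$ if and only if $u\sqrt{\ln N}\to\infty$.*
2. *For fixed $u$ and fixed $H\in(1,\infty]$, we have $\ln r_m(H)/\ln r_m(1)\to1$ if and only if $\nu/\ln N\to\infty$.*

When $N\asymp m^\delta$, part 1 shows that the gap condition $u\sqrt{\ln m}\to\infty$ of Chen (2014) is necessary for uniformly vanishing error. It remains sufficient with two replicates and arbitrary variances. Part 2 shows that full accuracy requires many more replicates.

Inserting $t$ statistics into the Normal-theory estimator does not reach the threshold of part 2. For the point null, that estimator uses the weight $\int_{-1}^1\omega(s)e^{t^2s^2/2}\cos(tsT)\,ds$, where $\omega$ is a density and $t^2\asymp\ln N$. Under a true null the weight should have mean $1$. Its actual mean is
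$$
\int_{-1}^1\omega(s)\,\mathbb E\exp\{t^2s^2(1-\nu/\chi^2)/2\}\,ds .
$$
If $t^4/\nu\to x\in(0,\infty)$, the central limit theorem and Fatou's lemma bound the lower limit of this mean below by $\int\omega(s)e^{xs^4/4}ds>1$. So a bias remains even for $\nu\asymp\ln^2N$.

## 4 Discussion

For fixed $1<H<\infty$ and finite $\lambda$, our bounds place the exponent between $\kappa(\lambda)$ and $\kappa(\lambda+D(H))<1$. We have not determined its exact value there.

When $N\le m/2$, the lower bound uses blocks of perfectly correlated variables, which (2.1) permits. An additional bound on the individual correlations could increase the effective sample size. The lower bound for independent data would still apply.

Finally, we have considered the worst absolute error over all proportions. For the two composite nulls with a fixed gap, Theorem 3.3 gives vanishing relative error for proportions as small as $e^{-c\sqrt{\ln N}}$. The corresponding guarantees of Chen (2014) require known variances and $\pi_{1,m}\gg(\ln m)^{-1/2}$. Our lower bound does not identify the sparsest proportion that can be estimated in ratio.

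## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

We use two classical inequalities (Boas, 1954, Section 6.2). An entire function $G$ of exponential type at most $t$ that is bounded on $\mathbb R$ satisfies $|G(x+\iota y)|\le e^{t|y|}\|G\|$. If $G$ is also real on $\mathbb R$, then $|G(x+\iota y)|\le\cosh(ty)\|G\|$.

Let $f\in B_t$ have even part $f_e$. Apply the second inequality to $G(z)=f_e(\sqrt{z^2+u^2})$ at $z=\iota u$. This gives
$$
|f(0)|\le\cosh(ut)\sup_{|\theta|\ge u}|f(\theta)| .
$$
By translation and (C), every $f\in B_t$ therefore satisfies
$$
\|f\|\le e^{2Mt}\sup_\Theta|f|. \tag{A.1}
$$

For the point null, suppose $f$ has error $e$. The bound on the value at $0$, applied to $1-f$, gives $1-e\le e\cosh ut$. Equality is attained by $1-f=\cos(t\sqrt{\theta^2-u^2})/(1+\cosh ut)$.

The one-sided formula follows by translation and scaling. For the bounded null, adding two one-sided approximants gives the upper bound. Retaining only the midpoint of the null interval gives the lower bound. ∎

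### A.2 Proof of Theorem 3.1

Integration in $\theta$ gives $\cosh y'\ \mathbb E[\chi\,\phi(\chi\sinh y'-\chi'\sinh y)]$. The density of $\chi$ is proportional to $r^{\nu-1}e^{-r^2/2}$. Rescale the two integration variables by $\cosh y'$ and $\cosh y$. The expression becomes a constant times
$$
(\cosh y\cosh y')^{-\nu}\int_0^\infty\!\!\int_0^\infty r^\nu s^{\nu-1}e^{-(r^2+s^2)/2+\rho rs}\,dr\,ds,\qquad \rho=\tanh y\tanh y' .
$$

Let $I_l=\int_0^\infty r^le^{-r^2/2}dr$. The recursion $I_{l+1}=lI_{l-1}$ gives $I_lI_{l-1}=(l-1)!\sqrt{\pi/2}$. Expanding $e^{\rho rs}$ shows that the double integral is proportional to
$$
\sum_{l\ge0}\frac{(\nu+l-1)!}{l!}\rho^l=(\nu-1)!\,(1-\rho)^{-\nu}.
$$
Now $(1-\rho)\cosh y\cosh y'=\cosh(y-y')$. The constants agree because both sides of the claimed identity integrate to $1$ in $y'$. ∎

### A.3 Two auxiliary lemmas

**Lemma A.1.** *The kernels $j$ and $q$ extend analytically to $|\Im y|<\pi/4$. Fix $|b|<\pi/4$. For $y=a+\iota b$,*
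$$
\begin{aligned}
j(y,\theta)&=(\cos2b)^{-\nu/2}\,\mathbb E\big[\omega_1\,e^{\iota\chi V\theta}\phi(\theta-\chi U)\big],\\
q(y,\theta)&=(\cos2b)^{-\nu/2}\,\mathbb E\big[\omega_2\,\chi U'\,e^{\iota\chi V\theta}\phi(\theta-\chi U)\big].
\end{aligned}
$$
*Here $U=U(a)$ is an increasing bijection of $\mathbb R$, and $V=V(a)$ is real with $V^2\le\sec2b-1$. The factors $\omega_1,\omega_2$ do not depend on $\theta$ and have modulus at most $1$. In particular,*
$$
\int|j(a+\iota b,\theta)|\,d\theta\le(\cos2b)^{-\nu/2},\qquad
\int|q(a+\iota b,\theta)|\,da\le(\cos2b)^{-\nu/2}. \tag{A.2}
$$

*Proof.* In the integrals over $\chi=r$, the quadratic part of the exponent is $-r^2\cosh(2y)/2$. Since $\Re\cosh2y=\cosh2a\cos2b>0$, both kernels are analytic.

Put $\varrho=|\cosh y|=(\sinh^2a+\cos^2b)^{1/2}$ and $e^{\iota\beta}=\varrho/\cosh y$. Then $\sin\beta=-\sinh a\sin b/\varrho$ and $|\beta|\le|b|$. Define real $U,V$ by
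$$
\sqrt{\cos2b}\,(U+\iota V)=\sqrt2\,e^{\iota\beta}\sinh y=\frac{\sqrt2}{\varrho}\,(\sinh a\cosh a+\iota\sin b\cos b).
$$
It follows that
$$
V^2\le \frac{2\sin^2b}{\cos2b}=\sec2b-1,\qquad \cos2\beta=(1+V^2)\cos2b. \tag{A.3}
$$

By (A.3), $\Re(e^{2\iota\beta}\cosh2y)=(1+U^2)\cos2b>0$. The real part stays positive at all angles between $0$ and $\beta$, since $|2\beta|<\pi/2$. We may therefore rotate the ray of integration and substitute $r=e^{\iota\beta}s/\sqrt{\cos2b}$, with $s>0$. Again by (A.3),
$$
e^{-r^2/2}\phi\{s(U+\iota V)-\theta\}=\omega\,e^{-s^2/2}e^{\iota sV\theta}\phi(\theta-sU),
$$
where $|\omega|=1$ and $\omega$ does not depend on $\theta$. This proves the formula for $j$.

The integrand of $q$ has an extra factor of modulus $s\varrho\sqrt{2/\cos2b}$. This is at most $sU'(a)$, because
$$
\frac{d}{da}\,\frac{\sinh a\cosh a}{\varrho}=\frac{\sinh^4a+2\sinh^2a\cos^2b+\cos^2b}{\varrho^3}\ge\varrho .
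$$
The formula for $q$ and the bounds (A.2) follow. ∎

By (A.2) and the mean value property, $q(a+\iota b,\theta)\to0$ as $|a|\to\infty$, uniformly on closed substrips. This justifies the contour shifts below. Also, $J\psi$ is analytic in the strip for every bounded $\psi$.

Define $e_\tau(y)=e^{\iota\tau y}$ and
$$
L(\tau)=\tfrac12\,\nu\,\ell\{\arctan(|\tau|/\nu)\}.
$$
Since $L'(\tau)=\frac12\arctan(\tau/\nu)$, the function $L$ is convex, with $L(0)=0$.

**Lemma A.2.** *For every real $\tau$,*
$$
\|Ke_\tau\|\le e^{-L(\tau)},\qquad 0<1/\hat k(\tau)\le(1+\tau^2)e^{2L(\tau)} .
$$
*For $\nu\ge2$, let $w$ be the probability density on $(-\pi/2,\pi/2)$ proportional to $\cos^{\nu-2}\alpha$. Then $w(\alpha)\le C\sqrt\nu\cos^{\nu-2}\alpha$, and*
$$
\hat k(\tau)\int w(\alpha)e^{-\tau\alpha}d\alpha=1. \tag{A.4}
$$

*Proof.* For the first bound, shift the integral to $\Im y=\frac12\arctan(\tau/\nu)$ and use (A.2).

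The density of $\ln(\chi'/\chi)$ is $k$. The product formula for the gamma function (DLMF, 5.8.3) therefore gives
$$
\frac1{\hat k(\tau)}=\frac{\Gamma(\nu/2)^2}{|\Gamma((\nu+\iota\tau)/2)|^2}=\prod_{l\ge0}\Big\{1+\frac{\tau^2}{(\nu+2l)^2}\Big\}.
$$
The factor with $l=0$ is at most $1+\tau^2$. The logarithm of the remaining product is at most $\frac12\int_\nu^\infty\ln(1+\tau^2/x^2)\,dx=2L(\tau)$.

Finally, Cauchy's beta integral (DLMF, 5.12.5) states that
$$
\int_{-\pi/2}^{\pi/2}e^{-\tau\alpha}\cos^{\nu-2}\alpha\,d\alpha=\frac{\pi\,2^{2-\nu}\,\Gamma(\nu-1)}{|\Gamma((\nu+\iota\tau)/2)|^2}.
$$
Dividing by its value at $\tau=0$, which is of order $\nu^{-1/2}$, proves the remaining claims. ∎

### A.4 Proof of Theorem 3.2

The key point is that $Kg$ is nearly band-limited unless $g$ is very large.

Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $s>0$, define the even Schwartz function $v_s$ by $\hat v_s(\tau)=1-\vartheta(|\tau|-s)$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ gives
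$$
\|\phi-v_s*\phi\|_1\le C(1+s)e^{-s^2/2}. \tag{A.5}
$$

**Lemma A.3.** *Fix $0<\alpha_1<\alpha_3<\pi/2$, and put $t^2=\nu(\sec\alpha_3-1)$. There are $c,C>0$ with the following property for all large $\nu$. For every bounded real $g$, there are a bounded function $\psi$ and $f\in B_t$ such that*
$$
\|Kg-\psi\|\le Ce^{-\nu\ell(\alpha_1)/2}\|g\|,\qquad\|\psi-f\|\le e^{-c\nu}\|\psi\|.
$$

*Proof.* Put $s=\nu\tan\alpha_1$, $b_1=\alpha_1/2$, $G=v_s*g$ and $\psi=KG$. Write $q=q(\cdot,\theta)$.

The positive-frequency part of $q-v_s*q$ is obtained from $q(\cdot-\iota b_1)$ by the Fourier multiplier $\vartheta(\tau-s)e^{-b_1\tau}$. This multiplier is $e^{-b_1s}$ times a translate of a fixed Schwartz function. The negative-frequency part is symmetric. By (A.2),
$$
\|q-v_s*q\|_1\le Ce^{-b_1s}(\cos\alpha_1)^{-\nu/2}=Ce^{-\nu\ell(\alpha_1)/2},
$$
which proves the first assertion.

By Theorem 3.1, $F=J\psi$ equals $k*G$. So $F$ is entire of exponential type at most $s+1$. By (A.2),
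$$
|F(a+\iota b)|\le(\cos2b)^{-\nu/2}\|\psi\|\qquad(|b|<\pi/4). \tag{A.6}
$$
Applying (A.4) to the kernel $k*v_s$ gives $G(a)=\int w(\alpha)F(a+\iota\alpha)\,d\alpha$. Hence $\psi=\int w(\alpha)\psi_\alpha\,d\alpha$, where, for any $|b|<\pi/4$,
$$
\psi_\alpha(\theta)=\int q(a,\theta)F(a+\iota\alpha)\,da=\int q(a-\iota b,\theta)\,F\{a+\iota(\alpha-b)\}\,da .
$$
Fix $\alpha_2\in(\alpha_1,\alpha_3)$.

*Large angles.* For $\alpha>\alpha_2$, take $b=b_1$. Use (A.6) on the line $\Im y=b_1$, and then the growth bound for exponential type from Section A.1. Together with (A.2), this gives
$$
\|\psi_\alpha\|\le(\cos\alpha_1)^{-\nu}e^{(s+1)(\alpha-\alpha_1)}\|\psi\|.
$$
Since $(\ln\cos)''\le-1$,
$$
\ln\cos\alpha\le\ln\cos\alpha_1-(\alpha-\alpha_1)\tan\alpha_1-(\alpha-\alpha_1)^2/2 .
$$
Therefore $w(\alpha)\|\psi_\alpha\|\le C\sqrt\nu\,e^{-(\nu-2)(\alpha-\alpha_1)^2/2}\|\psi\|$. Negative angles are symmetric. So the angles $|\alpha|>\alpha_2$ contribute at most $e^{-c\nu}\|\psi\|$.

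*Small angles.* For $|\alpha|\le\alpha_2$, take $b=\alpha/2$. Lemma A.1 and (A.6) give
$$
w(\alpha)\psi_\alpha(\theta)=\mathbb E\int\Omega\,e^{\iota\chi V\theta}\phi(\theta-\chi U)\,\chi U'\,da .
$$
Here $\Omega$ does not depend on $\theta$, and $|\Omega|\le w(\alpha)(\cos\alpha)^{-\nu}\|\psi\|\le C\sqrt\nu\|\psi\|$.

For a small fixed $\eta>0$, insert the indicator of $\chi\le(1+\eta)\sqrt\nu$, and replace $\phi$ by $v_{\eta\sqrt\nu}*\phi$. By (A.5) and the chi-squared tail bound, the change is at most
$$
C\sqrt\nu\,\|\psi\|\,\big[\mathbb P\{\chi>(1+\eta)\sqrt\nu\}+\|\phi-v_{\eta\sqrt\nu}*\phi\|_1\big]\le e^{-c\nu}\|\psi\|.
$$
The modified function is bounded. Its frequencies have modulus at most
$$
(1+\eta)\sqrt{\nu(\sec\alpha_2-1)}+\eta\sqrt\nu+1,
$$
which is at most $t$ for small $\eta$ and large $\nu$. Integrate it over $|\alpha|\le\alpha_2$ and take the real part to obtain $f$. ∎

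We now prove the theorem. Put $\lambda_*=\lambda+D(H_*)$ and $t=(1+\varepsilon)t_m(\lambda_*)$.

**Part I: the experiment.** Divide the coordinates into consecutive blocks of size $\lfloor m/N\rfloor$, the last possibly smaller. There are at most $3N$ blocks. Make the coordinates identical within each block and independent between blocks. Then $\|\mathbf R\|_1\le m^2/N$. After an orthogonal transformation, the data of a block are
$$
W_0=\sigma(\theta+Z_0),\qquad W=\sigma(Z_1,\dots,Z_\nu),
$$
where the $Z_l$ are independent standard Normal variables.

*Case $\lambda_*<\infty$.* Choose $\lambda'>\lambda_*$ with $\kappa(\lambda')<(1+\varepsilon)^2\kappa(\lambda_*)$. Put $\nu'=\lceil\lambda'\ln N\rceil$ and $d=\nu'-\nu$. Independently in each block, and independently of $\theta$, draw $\sigma^{-2}\sim\chi_d^2/d$.

We have $d/\ln N\to\lambda'-\lambda>D(H_*)$. By Chernoff's bound, the probability that some variance violates (2.1) is at most
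$$
6N\exp\{-d(\ln H-1+H^{-1})/2\}\le N^{-c}. \tag{A.7}
$$

Given $\theta$ and $W$, the variable $(d+|W|^2)\sigma^{-2}$ is chi-squared with $\nu'$ degrees of freedom. So, given $\theta$, the statistic
$$
Y=\operatorname{arsinh}\big\{W_0/\sqrt{2(d+|W|^2)}\big\}
$$
is independent of $W$ and has density $q(\cdot,\theta)$ with $\nu'$ in place of $\nu$. The law of $W$ does not depend on $\theta$, so $Y$ is sufficient. From now on, $q,j,k,K$ refer to $\nu'$.

Choose $\ell^{-1}(1/\lambda')<\alpha_1<\alpha_3$ with $\lambda'(\sec\alpha_3-1)<(1+\varepsilon)^2\kappa(\lambda_*)$. Since $\lambda'\ell(\alpha_1)>1$, Lemma A.3 gives a fixed $c_0>0$ with the following property for large $m$:

> **(P)** If $\|g\|\le2N^{1/2+c_0}$, there are a bounded $\psi$ and $f\in B_t$ with $\|Kg-\psi\|\le N^{-c_0}$ and $\|\psi-f\|\le N^{-c_0}\|\psi\|$.

*Case $\lambda_*=\infty$.* Set $\sigma=1$, so that $Y=W_0$ is sufficient. Redefine $q(y,\theta)=\phi(y-\theta)$, $Kg=\phi*g$ and $k=\phi$. By (A.5), property (P) holds with $\psi=f=v_{t-1}*\phi*g$.

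**Part II: duality.** For a finite measure $\gamma$, write $K^*\gamma=\int q(\cdot,\theta)\gamma(d\theta)$. Let $\mathcal M$ be the space of finitely supported signed measures on $\Theta$ with total mass zero. Define
$$
\Delta=\sup\Big\{\int h\,d\gamma:\ \gamma\in\mathcal M,\ \|\gamma\|\le1,\ \|K^*\gamma\|_1\le N^{-1/2-c_0}\Big\}\in[0,1/2].
$$
By homogeneity, $|\int h\,d\gamma|\le\Delta(\|\gamma\|+N^{1/2+c_0}\|K^*\gamma\|_1)$ on $\mathcal M$.

Extend the functional $(\gamma,K^*\gamma)\mapsto\int h\,d\gamma$ to $\mathcal M\times L^1$ by the Hahn–Banach theorem. Its restriction to $L^1$ is a function $g$ with
$$
\|g\|\le\Delta N^{1/2+c_0},\qquad\Big|\int(h-Kg)\,d\gamma\Big|\le\Delta\|\gamma\|\quad(\gamma\in\mathcal M).
$$
Differences of point masses show that $h-Kg$ has oscillation at most $2\Delta$ on $\Theta$. After adding a constant to $g$, we have $\sup_\Theta|h-Kg|\le\Delta$ and $\|g\|\le2N^{1/2+c_0}$.

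Take $\psi$ and $f$ from (P). Then $\sup_\Theta|\psi|\le2$, and (A.1) gives
$$
\|\psi\|\le e^{2Mt}(2+N^{-c_0}\|\psi\|)+N^{-c_0}\|\psi\|.
$$
Since $e^{2Mt}=N^{o(1)}$, this forces $\|\psi\|\le N^{o(1)}$. Thus $A(t)\le\sup_\Theta|f-h|\le\Delta+N^{-c_0+o(1)}$. We can therefore choose $\gamma\in\mathcal M$ such that, with $Q=K^*\gamma$,
$$
\|\gamma\|\le1,\qquad\|Q\|_1\le N^{-1/2-c_0},\qquad\int h\,d\gamma\ge\max\{0,\,A(t)-N^{-c_0/2}\}.
$$

**Part III: two priors.** We first dominate $Q$ by a mixture of small mass. Put $r=(\nu')^{-1/2}$ in the first case and $r=1$ in the second. In both cases $k\ge c/r$ on $[-r,r]$.

For each fixed $l$, we have $\|Q^{(l)}\|_1\le C_lr^{-l}$. In the first case this follows from Cauchy's formula on circles of radius $r$ and (A.2). In the second it follows from $Q=\phi*\gamma$.

The $L^1$ Landau–Kolmogorov inequality (Stein, 1957) states that $\|Q'\|_1\le C_l\|Q\|_1^{1-1/l}\|Q^{(l)}\|_1^{1/l}$. Taking $l$ large and fixed, we find that $p=|Q|+|Q'|$ satisfies $\|p\|_1\le N^{-1/2-c_0/2}$. Moreover,
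$$
|Q(y)|\le r^{-1}\int_{y-r}^{y+r}p\le C\,(k*p)(y).
$$

Now $k*p=K^*\Lambda_0$ for a positive measure $\Lambda_0$ of mass $\|p\|_1$. In the first case, Theorem 3.1 shows that we may take the density $\int p(x)j(x,\theta)\,dx$. In the second case we take the density $p$.

For $|\theta|\le M$ and all $z$,
$$
\phi(z-\theta)\le e^{M^2/2}\{\phi(z-M)+\phi(z+M)\}.
$$
The same inequality therefore holds for $q$. Replace the part of $\Lambda_0$ in $(-M,M)$ by the corresponding atoms at $\pm M$, and multiply by $C\sqrt N$. This gives a positive measure $\Lambda$ on $\Theta$ with
$$
\|\Lambda\|\le CN^{-c_0/2},\qquad|Q|\le N^{-1/2}K^*\Lambda .
$$

Let $\gamma_\pm$ be the positive and negative parts of $\gamma$, and let $\delta_M$ be the unit mass at $M$. Define probability measures on $\Theta$ by
$$
\Pi_\pm=\frac{2\gamma_\pm+(1-\|\gamma\|)\delta_M+\Lambda}{1+\|\Lambda\|}.
$$
The chi-squared divergence between $K^*\Pi_+$ and $K^*\Pi_-$ is at most
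$$
4\int\frac{Q^2}{K^*\Lambda}\le4N^{-1/2}\|Q\|_1\le4N^{-1-c_0}.
$$

**Part IV: the risk.** Draw the block parameters $\theta$ independently from $\Pi_+$, or independently from $\Pi_-$. By sufficiency and Pinsker's inequality, the two laws of the data have total variation distance $\mathrm{TV}\le CN^{-c_0/2}$.

Under these priors, $\pi_{1,m}$ has mean $\bar h_\pm=\int h\,d\Pi_\pm$ and variance at most $1/N$. Every estimator satisfies
$$
\tfrac12\big(\mathbb E_+|\hat\pi-\bar h_+|+\mathbb E_-|\hat\pi-\bar h_-|\big)\ge\frac{\bar h_+-\bar h_-}{2}(1-\mathrm{TV})=\frac{1-\mathrm{TV}}{1+\|\Lambda\|}\int h\,d\gamma .
$$
Replacing $\bar h_\pm$ by $\pi_{1,m}$ costs at most $N^{-1/2}$. We may assume $\hat\pi\in[0,1]$, so the event in (A.7) costs at most $N^{-c}$. Hence $r_m(H)\ge A(t)-N^{-c}$. ∎

### A.5 Proof of Theorem 3.3

It suffices to prove the bound with $1-3\varepsilon$ in place of $1-\varepsilon$, for $0<\varepsilon<1/3$. Assume first that $\lambda<\infty$. Define $\alpha_0,\tau_0,t_0,x_0$ by
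$$
\nu\ell(\alpha_0)=(1-\varepsilon)\ln N,\qquad\tau_0=\nu\tan\alpha_0,\qquad t_0^2=\nu(\sec\alpha_0-1),\qquad x_0=t_0^{2/3}.
$$
The angle $\alpha_0$ is bounded away from zero, and $\tau_0=t_0^2\cot(\alpha_0/2)$. By the monotonicity and continuity of $\kappa$,
$$
(1-\varepsilon)\{\kappa(\lambda)-o(1)\}\ln N\le t_0^2\le\ln N .
$$
Thus $\tau_0\asymp t_0^2\asymp\ln N$, $\nu=O(\tau_0)$ and $e^{L(\tau_0)}=N^{(1-\varepsilon)/2}$.

**Part I: one localized frequency.** Let $\psi_{x,\xi}(\theta)=e^{\iota\xi\theta-(\theta-x)^2/2}$, where $|x|\le x_0$ and $|\xi|\le(1-\varepsilon)t_0$. Put $F=J\psi_{x,\xi}$ and
$$
g_{x,\xi}=\frac1{2\pi}\int_{-\tau_0}^{\tau_0}\frac{\hat F(\tau)}{\hat k(\tau)}\,e_\tau\,d\tau .
$$
We claim that, uniformly in $x$ and $\xi$,
$$
\|g_{x,\xi}\|\le N^{(1-\varepsilon)/2+o(1)},\qquad\|Kg_{x,\xi}-\psi_{x,\xi}\|\le N^{-c}. \tag{A.8}
$$

With $\zeta=x+\iota\xi$, a Gaussian integral and a rescaling of $\chi$ give
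$$
F(y)=2^{-1/2}e^{\zeta^2/4-x^2/2}(\cosh y)^{-\nu}\,\mathbb E\exp(\zeta\chi\tanh y/\sqrt2).
$$
This is analytic for $|\Im y|<\pi/2$. For $y=a\pm\iota b$ with $0\le b\le\pi/3$,
$$
|\cosh y|\ge\cos b\cosh a,\qquad|\Im\tanh y|\le\tan b,\qquad|\Re\tanh y|\le4 .
$$
Shifting the Fourier integral therefore gives
$$
|\hat F(\tau)|\le\pi e^{-b|\tau|-\xi^2/4}(\cos b)^{-\nu}\,\mathbb E\exp\{\chi(|\xi|\tan b+4|x|)/\sqrt2\}. \tag{A.9}
$$
Since $z\chi\le z^2/(2v)+v\chi^2/2$, we also have
$$
\mathbb Ee^{z\chi}\le e^{z^2/(2v)}(1-v)^{-\nu/2}\qquad(0<v<1). \tag{A.10}
$$

For $|\tau|\le\tau_0/2$, take $b=0$ and $v=t_0^{-1/3}$. This gives $|\hat F(\tau)|\le e^{o(\tau_0)}$. In this range $2L(\tau)\le L(\tau_0)$, by convexity.

For $|\tau|\ge\tau_0/2$, put
$$
\alpha=\arctan(|\tau|/\nu),\qquad b_0=\alpha/2,\qquad v=\tan^2b_0,\qquad s=|\xi|+4|x|\cot b_0 .
$$
Here $b_0$ is bounded away from zero, so $s^2-\xi^2=o(\tau_0)$. For $b_0\le b\le\pi/3$, (A.9) and (A.10) give $\ln|\hat F(\tau)|\le S(b)+o(\tau_0)$, where
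$$
S(b)=-b|\tau|-\nu\ln\cos b-\frac\nu2\ln(1-v)+\frac{s^2}4\Big(\frac{\tan^2b}{v}-1\Big).
$$
Direct calculation gives
$$
S(b_0)=-L(\tau),\qquad S'(b_0)=\frac{s^2-\nu(\sec\alpha-1)}{\sin\alpha},\qquad S''\le C\tau_0\ \text{ on }[b_0,\pi/3].
$$
In particular, $|\hat F(\tau)|\le e^{-L(\tau)+o(\tau_0)}$. Combining the two ranges with Lemma A.2 gives $|\hat F/\hat k|\le e^{L(\tau_0)+o(\tau_0)}$ on $[-\tau_0,\tau_0]$. This proves the first claim in (A.8).

For $|\tau|\ge\tau_0$ and large $m$, we have $s^2\le(1-\varepsilon)t_0^2\le(1-\varepsilon)\nu(\sec\alpha-1)$. Hence
$$
S'(b_0)\le-\frac{\varepsilon|\tau|}{1+\cos\alpha}\le-\frac{\varepsilon|\tau|}2 .
$$
Taking $b-b_0$ to be a small positive constant gives $|\hat F(\tau)|\le e^{-L(\tau)-c|\tau|}$. By Lemma A.2, the integral
$$
\tilde\psi=\frac1{2\pi}\int_{\mathbb R}\frac{\hat F(\tau)}{\hat k(\tau)}\,Ke_\tau\,d\tau
$$
converges absolutely and uniformly, and its part over $|\tau|>\tau_0$ is at most $N^{-c}$. Theorem 3.1 and Fourier inversion give $J\tilde\psi=F=J\psi_{x,\xi}$.

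It remains to check that $J$ is injective on bounded continuous functions. If $J\psi=0$, then $\mathbb E(\phi*\psi)(z\chi)=0$ for all real $z$. Differentiating at $z=0$ shows that all derivatives of the entire function $\phi*\psi$ vanish at $0$. So $\phi*\psi=0$, and hence $\psi=0$. Therefore $\tilde\psi=\psi_{x,\xi}$, which completes the proof of (A.8).

**Part II: the matching function.** Put $s_0=(1-2\varepsilon)t_0$. Choose $f\in B_{s_0}$ with $\sup_\Theta|f-h|\le A(s_0)+1/N$. By (A.1), $\|f\|\le e^{O(t_0)}$.

Let $h_-$ and $h_+$ be the values of $h$ on the two rays in (C). Define
$$
g_0=h_-+(h_+-h_-)1_{(0,\infty)},\qquad h_0=Kg_0=h_-+(h_+-h_-)\Phi .
$$
By Fourier inversion, write
$$
(f-h_0)(\theta)\,e^{-(\theta-x)^2/2}=\int a(x,\xi)\,e^{\iota\xi\theta}\,d\xi .
$$
Since $|\Phi(\theta+\iota y)|\le e^{y^2/2}$, we have $|(f-h_0)(\theta+\iota y)|\le e^{O(t_0)+s_0|y|+y^2/2}$. A contour shift by $(|\xi|-s_0)_+/2$ then gives
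$$
|a(x,\xi)|\le\exp\{O(t_0)-(|\xi|-s_0)_+^2/4\}. \tag{A.11}
$$

Let $P(\theta)=\pi^{-1/2}\int_{-x_0}^{x_0}e^{-(\theta-x)^2}dx$, which lies in $[0,1]$. Then
$$
P\cdot(f-h_0)=\pi^{-1/2}\int_{-x_0}^{x_0}\int_{\mathbb R}a(x,\xi)\,\psi_{x,\xi}\,d\xi\,dx .
$$
Define
$$
g=g_0+\pi^{-1/2}\,\Re\int_{-x_0}^{x_0}\int_{|\xi|\le(1-\varepsilon)t_0}a(x,\xi)\,g_{x,\xi}\,d\xi\,dx .
$$
Since $e^{O(t_0)}=N^{o(1)}$, the bounds (A.8) and (A.11) give
$$
\|g\|\le N^{(1-\varepsilon)/2+o(1)},\qquad\|Kg-Pf-(1-P)h_0\|\le N^{-c}.
$$
For $|\theta|\le x_0/2$ we have $1-P\le e^{-x_0^2/4}$. For $|\theta|>x_0/2\ge M$ we have $|h_0-h|\le e^{-x_0^2/8}$. Consequently,
$$
\sup_\Theta|Kg-h|\le A(s_0)+e^{-x_0^2/8}+N^{-c}. \tag{A.12}
$$

**Part III: the risk.** Take $\hat\pi=m^{-1}\sum_ig(Y_i)$. Its bias is bounded by (A.12).

The standardized replicates of coordinates $i$ and $j$ are jointly Normal, with cross-covariance $\rho_{ij}$ times the identity matrix. In a Hermite expansion, the terms of total degree $l\ge1$ enter a covariance with the factor $\rho_{ij}^l$. The Cauchy–Schwarz inequality thus gives the bound of Gebelein (1941),
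$$
|\operatorname{cov}\{g(Y_i),g(Y_j)\}|\le|\rho_{ij}|\,\|g\|^2 .
$$
By (2.1), the variance of $\hat\pi$ is at most $\|g\|^2/N\le N^{-\varepsilon+o(1)}$.

Finally, $x_0^2\asymp(\ln N)^{2/3}$, and $s_0\ge(1-3\varepsilon)t_m(\lambda)$ for large $m$. This proves the theorem for $\lambda<\infty$.

If $\lambda=\infty$, keep the full sample means, but studentize them with only $\nu'=\lfloor\lambda'\ln N\rfloor$ orthonormal residual contrasts. Apply the result just proved, with $\lambda'$ so large that $\kappa(\lambda')$ is as close to $1$ as required.

If $H=1$, take the function $g$ for this $\nu'$, and replace $g(Y_i)$ by $\mathbb E_\chi\, g[\operatorname{arsinh}\{\sqrt n\bar X_i/(\sqrt2\chi)\}]$, where $\chi$ has $\nu'$ degrees of freedom. This statistic has mean $Kg(\theta_i)$ and is bounded by $\|g\|$, so the same bounds apply. ∎

### A.6 Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, insert Lemma 2.1 into Theorems 3.2 and 3.3. The remainders are negligible relative to the values of $A$. Letting $m\to\infty$ and then $\varepsilon\downarrow0$ gives both statements.

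For Corollary 3.2, pass to subsequences along which $\nu/\ln N$, $H$ and $u\sqrt{\ln N}$ converge, possibly to infinity. Part 1 follows because $2/\pi\le\kappa\le1$, and $A(t)$ is a positive nonincreasing function of $ut$ that tends to zero.

For part 2, every limit point of $\ln r_m(H)/\ln r_m(1)$ lies between $\sqrt{\kappa(\lambda)}$ and $\sqrt{\kappa(\lambda+D(H))}$. Both equal $1$ if $\lambda=\infty$. Since $D(H)<\infty$, the second is smaller than $1$ if $\lambda<\infty$. ∎

## References

Alili, L., Dufresne, D. and Yor, M. (1997). Sur l'identité de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In *Exponential Functionals and Principal Values Related to Brownian Motion*. Bibl. Rev. Mat. Iberoamericana.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bougerol, P. (1983). Exemples de théorèmes locaux sur les groupes résolubles. *Ann. Inst. H. Poincaré B* 19.

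Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.

Chen, X. (2014). Consistent estimation of the proportion of false nulls and FDR for adaptive multiple testing Normal means under weak dependence. arXiv:1410.4275, revised version.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 5.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Eremenko, A. and Yuditskii, P. (2007). Uniform approximation of sgn $x$ by polynomials and entire functions. *J. Anal. Math.* 101.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21.

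Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. *Electron. J. Stat.* 17.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70.

Laubscher, N. F. (1960). Normalizing the noncentral $t$ and $F$ distributions. *Ann. Math. Statist.* 31.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Qu, L., Nettleton, D. and Dekkers, J. C. M. (2012). Improved estimation of the noncentrality parameter distribution from a large number of $t$-statistics, with applications to false discovery rate estimation in microarray data analysis. *Biometrics* 68.

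Ruppert, D., Nettleton, D. and Hwang, J. T. G. (2007). Exploring the information in $p$-values for the analysis and planning of multiple-test experiments. *Biometrics* 63.

Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Stat. Appl. Genet. Mol. Biol.* 3.

Stein, E. M. (1957). Functions of exponential type. *Ann. of Math.* 65.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
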